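# Compressed Counting of Nearly Additive Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Counting (CC) estimates the $\alpha$th frequency moment of a non-negative data stream at a cost that falls as $\alpha\to1$, where one counter is exact. We ask whether every statistic that nearly adds like a counter is nearly as cheap as one. Call a positive, homogeneous statistic $\Phi$ on $\mathbb R_+^D$ *$\Delta$-additive* if $\Phi(x+y)$ is always within a factor $e^\Delta$ of $\Phi(x)+\Phi(y)$. We count real-valued random linear counters, take $\Delta$ below a small absolute constant, and require success probability $0.9$.

For relative error $O(\Delta)$ there are three answers. *One* counter suffices for Orlicz statistics built from nearly linear functions. The worst symmetric $\Delta$-additive statistic needs $\Theta(\log D)$ counters, and the worst general one needs $\Theta(D)$. Both lower bounds hold for norms.

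For the Orlicz statistics, relative error $\epsilon$ takes $O(1+\Delta^2/\epsilon^2)$ counters, which is optimal for the class when $D\ge\Delta^2/\epsilon^2$. The saving of CC therefore requires neither power functions nor stable distributions, but near additivity alone does not guarantee it.

## 1 Introduction

The sum of a data stream is easy to maintain because it is additive. Li [15] built Compressed Counting on the expectation that moments close to the sum should remain easy. This study determines how far that expectation holds beyond moments.

### 1.1 The Model

We use the relaxed strict-Turnstile model of [15]. A vector in $\mathbb R^D$, $D\ge3$, receives insertions and deletions, and its value $x$ at query time is non-negative. We assume $x\ne0$.

A *counter* is a linear form $\langle r,x\rangle$ whose coefficients are drawn before the stream. A *sketch* consists of $k$ counters with an arbitrary joint distribution, and an estimator that sees their coefficients and values. Guarantees hold for each fixed $x$. The cost is $k$: we do not charge for precision, randomness or decoding time.

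Throughout, $C$ denotes absolute constants, which we have not optimized. We assume $0<\Delta\le\Delta_0$, where $\Delta_0\le1/100$ is a sufficiently small absolute constant. The symbol $e^{\pm s}$ stands for a number between $e^{-s}$ and $e^s$, and similarly for $t^{1\pm s}$.

### 1.2 Nearly Additive Statistics

A *statistic* is a Borel function $\Phi$ on $\mathbb R_+^D$, positive away from the origin, with $\Phi(tx)=t\Phi(x)$ for $t\ge0$. It is *$\Delta$-additive* if

$$\Phi(x+y)=e^{\pm\Delta}\big(\Phi(x)+\Phi(y)\big)\qquad\text{for all }x,y\ge0 .$$

The statistic $(\sum_i x_i^\alpha)^{1/\alpha}$ of CC has this property with $\Delta=|1-1/\alpha|\log2$.

Near additivity is necessary if $\Phi$ is to be read directly from one counter. Suppose that, for every $x$, $\langle r,x\rangle=e^{\pm\epsilon}\Phi(x)$ with probability above $2/3$. Then some $r$ is correct on $x$, $y$ and $x+y$ at once, so $\Phi$ is $2\epsilon$-additive. Our question is whether the converse holds.

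### 1.3 Previous Work

The geometric mean estimator of [15] has variance proportional to $|\alpha-1|$. For $\alpha<1$, Li [16] showed that very few counters suffice at fixed accuracy as $\alpha\to1$, and Li and Zhang [17] reduced the variance to order $|\alpha-1|^2$. Clifford and Cosma [7] estimated Shannon entropy within $\pm\eta$ using $O(\eta^{-2})$ counters. These analyses use exact stability, which ties them to power functions and their limit. Bit lower bounds for $\alpha\ne1$ on non-negative streams appear in [13].

Much wider classes can be sketched. The tractable frequency sums are nearly classified in [5], and Pettie and Wang [18] estimate sums of Lévy exponents with $O(\epsilon^{-2}\log D)$ words. The complexity of symmetric norms is known up to polylogarithmic factors [4], and norms with constant-size sketches are characterized in [2]. These results allow signed data, but their bounds do not improve as a statistic approaches the sum. We know of no earlier treatment of our question.

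### 1.4 One, $\log D$, or $D$ Counters

Table 1 summarizes the answer. The classes are defined in Section 2.

| Class | Counters for relative error $C_1\Delta$ | Best factor with one counter |
|---|---|---|
| Orlicz, with $\Delta$-linear functions | $1$ | $1+O(\Delta)$ |
| Symmetric, $\Delta$-additive | $\Theta(\log D)$ | $(\log D)^{\Theta(\Delta)}$ |
| All $\Delta$-additive | $\Theta(D)$ | $D^{\Theta(\Delta)}$ |

*Table 1: The worst case in each class, for large $D$ and success probability $0.9$. Here $C_1$ is a large absolute constant. See Theorems 4.1, 5.1, 5.2 and 6.1.*

Any statistic within a factor $e^{\Delta/2}$ of the sum is $\Delta$-additive, however irregular it is. Error of order $\Delta$ is thus the natural target in the last two rows. In the first row we treat every accuracy: Theorem 4.2 extends the order $\Delta^2/\epsilon^2$ of [17] from powers to the whole class.

### 1.5 Tools

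Nearly additive functionals are known in Banach space theory as quasi-linear maps [12]. Generating Orlicz norms by independent variables goes back to [6]. Kalton [11] used heavy-tailed variables to embed twisted sums, such as the Ribe space, in $L_p$ for $p<1$. His construction is the closest precedent for Theorem 4.1.

We also use mixtures of capped linear functions, as in [8], and hashing of randomly rescaled items, as in [1]. Bias is removed by multilevel Monte Carlo [9], which Woodruff, Xie and Zhou [19] recently applied to norm estimation. Section 5 uses geometric subsampling [10] and a finite form of Kwapień's coboundary theorem [14]. Section 6 uses Wyner's soft covering idea [20].

### 1.6 Paper Organization

Section 2 defines the three classes, and Section 3 collects elementary facts. Sections 4 and 5 give the estimators for Orlicz and symmetric statistics. Section 6 proves the lower bounds of Table 1. Longer proofs are in the appendices.

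## 2 Three Types of Nearly Additive Statistics

### 2.1 Orlicz Statistics

Call $g(u)=\int_0^u g'$ *$\Delta$-linear* if $g'$ is positive and right-continuous on $(0,\infty)$, and $\log g'$ has total variation at most $\Delta$ on every interval $[u,eu]$. Given $\Delta$-linear $g_1,\dots,g_D$, put

$$G(y)=\sum_i g_i(y_i).$$

Their *Orlicz statistic* $\Phi(x)$ is the unique $\lambda$ with $G(x/\lambda)=1$.

The choice $g_i(u)=u^\alpha$ with $|\alpha-1|\le\Delta$ gives the statistic of CC. In general each item may have its own function, which may have kinks and may alternate between convex and concave.

### 2.2 Symmetric Statistics

A statistic is *symmetric* if it is invariant under permutations of the items. Such statistics can depend on ranks. An example is the Lorentz norm $\sum_i i^{-\theta}x_{(i)}$, where $x_{(1)}\ge x_{(2)}\ge\cdots$ are the sorted absolute values of the entries.

### 2.3 General Statistics

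The following norms supply many further examples, including our hard instances.

**LEMMA 2.1.** *Let $Q$ be a compact convex set of positive vectors and let $\theta>0$.*

*(a) The norm $\max_{q\in Q}\sum_i|x_i|q_i^\theta$ is $(\theta\log2)$-additive on $\mathbb R_+^D$.*

*(b) If every $q\in Q$ is non-increasing with $q_{\lceil i/2\rceil}\le4q_i$, then the symmetric norm $\max_{q\in Q}\sum_i x_{(i)}q_i^\theta$ is $(\theta\log8)$-additive on $\mathbb R_+^D$.*

**Proof:** One direction is the triangle inequality. For the other, let $q,q'$ be optimal for $x,y$, and put $q''=(q+q')/2$. Then $\max(q_i,q_i')\le2q_i''$, which proves (a).

For (b), let $\pi(i),\pi'(i)$ be the ranks of item $i$ in $x,y$. Let $\pi''$ rank the items by increasing $\min(\pi(i),\pi'(i))$. Then $\pi''(i)\le2\min(\pi(i),\pi'(i))$, so $\max(q_{\pi(i)},q'_{\pi'(i)})\le8q''_{\pi''(i)}$. Evaluate $x+y$ against these last weights. □

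## 3 Elementary Properties

**LEMMA 3.1.** *Let $\Phi$ be $\Delta$-additive. For non-negative vectors,*

*(a) $\Phi(v_1+\dots+v_n)=(2n)^{\pm2\Delta}\sum_j\Phi(v_j)$;*

*(b) $\Phi(v)\le e^\Delta\Phi(x)$ whenever $v\le x$;*

*(c) $\Phi(v_1+\dots+v_n)\le\sum_j e^{j\Delta}\Phi(v_j)$.*

**Proof:** For (a), add along a balanced binary tree. For (b), write $x=v+(x-v)$. For (c), remove one summand at a time. □

By (a), the single counter $\sum_i x_i\Phi(\mathbf 1_{\{i\}})$ is within a factor $(2D)^{2\Delta}$ of $\Phi(x)$. Also, $D$ counters determine $x$. These are the upper bounds in the last row of Table 1.

**LEMMA 3.2.** *Let $\delta=3\Delta$. A $\Delta$-linear $g$ satisfies $|ug'(u)/g(u)-1|\le\delta$, and hence $g(su)=s^{1\pm\delta}g(u)$ for $s>0$. An Orlicz statistic with $\Delta$-linear functions is $5\Delta$-additive, and*

$$G(x/\lambda)=(\Phi(x)/\lambda)^{1\pm\delta}.\tag{3.1}$$

**Proof:** We have $|\log(g'(su)/g'(u))|\le\Delta(1+|\log s|)$. Integrating over $0<s<1$ places $g(u)/(ug'(u))$ between $e^{-\Delta}/(1+\Delta)$ and $e^\Delta/(1-\Delta)$. This gives the claims about $g$, and (3.1) follows.

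For $0\le t\le1$ we have $t^{1\pm\delta}+(1-t)^{1\pm\delta}=2^{\pm\delta}$. Hence $g(v)+g(w)=2^{\pm\delta}g(v+w)$. With $\lambda=\Phi(x)+\Phi(y)$, the same identity gives $G(x/\lambda)+G(y/\lambda)=2^{\pm\delta}$. Therefore $G((x+y)/\lambda)=4^{\pm\delta}$, and (3.1) yields $\Phi(x+y)=e^{\pm5\Delta}\lambda$. □

## 4 Estimators for Orlicz Statistics

In this section $\Phi$ is an Orlicz statistic with $\Delta$-linear $g_i$, and $\delta=3\Delta\le0.03$.

### 4.1 Skewed Poisson Projections

Let $U_i=2g_i^{-1}(1)$. Let $\mu_i^+$ and $\mu_i^-$ be the positive and negative parts of the measure $-u\,dg_i'(u)/\Delta$ on $(0,U_i]$. Integrating $g_i'(v)=g_i'(U_i)-\int_{(v,U_i]}dg_i'$ gives

$$g_i(y)=y\,g_i'(U_i)+\Delta\int\min(y/u,1)\,(\mu_i^+-\mu_i^-)(du),\qquad0\le y\le U_i.\tag{4.1}$$

The mass of $\mu_i^\pm$ on $(u/e,u]$ is at most $e^\Delta ug_i'(u)\le1.05\,g_i(u)$. Summing a geometric series with Lemma 3.2 gives $\mu_i^\pm(0,u]\le2g_i(u)$.

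A *trial* consists of independent Poisson processes $\Pi_i^\pm$ with these finite intensities. It defines the coefficients

$$r_i=g_i'(U_i)+\Delta\sum_{u\in\Pi_i^+}\frac1u-\Delta\sum_{u\in\Pi_i^-}\frac1u .\tag{4.2}$$

If $g_i$ is concave or convex, one of the sums is empty, so $r_i$ is skewed entirely to one side, as in CC.

Fix $\lambda\in[\Phi(x)/2,2\Phi(x)]$ and put $y=x/\lambda$, so that $y_i\le U_i$. For each sign, the points $z=y_i/u$ with $u\in\Pi_i^\pm$ and $y_i>0$ form a Poisson process. Its intensity $\nu^\pm$ has $\nu^\pm[t,\infty)\le2G(y/t)$. By (3.1), both intensities satisfy

$$\nu[t,\infty)\le5\max(t^{-1-\delta},t^{-1+\delta}),\qquad t>0.\tag{4.3}$$

For any Poisson process on $(0,\infty)$ with finite intensity $\nu$ satisfying (4.3), write

$$S=\sum z,\qquad P=\sum\min(z,1),\qquad I=\mathrm EP .$$

In this notation (4.1) becomes

$$G(x/\lambda)=\lambda^{-1}\sum_i g_i'(U_i)x_i+\Delta(I^+-I^-).\tag{4.4}$$

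The first term is a counter. Only the correction, which carries a factor $\Delta$, has to be estimated.

### 4.2 One Counter

**LEMMA 4.1.** *Under (4.3), $\mathrm E(P-I)^4\le C$, and $\Pr(|S-I|>t)\le Ct^{-1+\delta}$ for all $t>0$.*

**Proof:** The second and fourth cumulants of $P$ are at most $\int_0^12s\,\nu[s,\infty)\,ds\le11$.

For the tail bound we may assume that $t$ exceeds a large constant. The sum $\sum\min(z,t)$ equals $S$ except with probability $5t^{-1+\delta}$. Its mean exceeds $I$ by at most $5t^\delta\log t\le t/2$, and its variance is at most $Ct^{1+\delta}$. Apply Chebyshev's inequality. □

**THEOREM 4.1.** *For an Orlicz statistic with $\Delta$-linear functions, the counter (4.2) satisfies, for every $x\ge0$ and $0<\epsilon\le1$,*

$$\Pr\big(|\langle r,x\rangle-\Phi(x)|>\epsilon\,\Phi(x)\big)\le C\Delta/\epsilon .$$

**Proof:** Take $\lambda=\Phi(x)$. By (4.4),

$$\langle r,x\rangle/\lambda-1=\Delta(S^+-I^+)-\Delta(S^--I^-).$$

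Use Lemma 4.1 with $t=\epsilon/(2\Delta)$, noting that $t^\delta\le\Delta^{-3\Delta}\le C$. □

### 4.3 The Capped Estimator

For $\epsilon\ll\Delta$, repetition alone is not enough: the mean of copies of $S$ is spoiled by large points, and their median is biased. We therefore approximate $P$ itself.

Assign the points of one sign of a trial independently and uniformly to $B=2^j$ buckets, where $j\ge4$. Each bucket sum $S_b$ is a counter divided by $\lambda$, so $\lambda$ can be chosen after the stream. Let $M$ be the lower median of $S_1,\dots,S_B$, and define

$$W=\sum_{b=1}^B\min(S_b,\,M+1).$$

Let $W_j$ be the median of $W$ over $50j+1$ independent assignments of the same trial. It uses $O(j2^j)$ counters.

**LEMMA 4.2.** *Under (4.3), $\mathrm E(W_j-P)^2\le C\,2^{-5j/4}$.*

**Proof:** See Appendix A. □

The squared error falls faster than the cost grows, so the bias can be removed with only constant overhead.

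**LEMMA 4.3.** *For $0<\eta\le1$, a set of $O(\eta^{-2})$ counters, chosen without knowing $\lambda$, yields an estimate $\hat I$ with $\mathrm E(\hat I-I)^2\le\eta^2$ whenever (4.3) holds.*

**Proof:** Let $J=\max(4,\lceil\frac85\log_2\frac1\eta\rceil)$ and $n_j=\lceil\eta^{-2}2^{-9j/8}\rceil$. Average $W_4$ over $n_4$ trials. For each $4<j\le J$, add the average of $W_j-W_{j-1}$ over $n_j$ fresh trials, computing both terms of a difference on the same trial.

The result has mean $\mathrm EW_J=I+O(\eta)$. By Lemmas 4.1 and 4.2, its variance is at most $C\sum_j2^{-5j/4}/n_j=O(\eta^2)$. The number of counters is

$$O\Big(\sum_j n_j\,j2^j\Big)=O\Big(\eta^{-2}\sum_j j2^{-j/8}+J2^J\Big)=O(\eta^{-2}).$$

Finally, rescale $\eta$ by a constant. □

### 4.4 Sample Complexity Bound

**THEOREM 4.2.** *Let $0<\epsilon<1$. Every Orlicz statistic with $\Delta$-linear functions can be estimated on $\mathbb R_+^D$ with relative error $\epsilon$ and probability $0.9$ from*

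$$k=O(1+\Delta^2/\epsilon^2)$$

*counters. If $D\ge\Delta^2/\epsilon^2$, some statistic in this class requires $\Omega(1+\Delta^2/\epsilon^2)$ counters.*

**Proof:** The lower bound is in Appendix B. For the upper bound we refine a sequence of estimates $\lambda_s$. Write $d_s=\log(\Phi(x)/\lambda_s)$. By Theorem 4.1, there is a constant $C_0\ge3$ such that $\lambda_0=\langle r,x\rangle$ has $|d_0|\le C_0\Delta$ with probability $0.95$. Let $T\ge0$ be the least integer with $C_0\Delta2^{-T}\le\epsilon/2$.

Stage $s=1,\dots,T$ has its own independent counters. Suppose $|d_{s-1}|\le C_0\Delta2^{1-s}$, and put $\eta_s^2=2^{-s-T}/40$. By (4.4) and Lemma 4.3, $O(\eta_s^{-2})$ counters give an estimate $\hat G$ of $G=G(x/\lambda_{s-1})$ with mean squared error at most $\eta_s^2\Delta^2$. Thus $|\hat G-G|\le\Delta2^{-s}$ except with probability $2^{s-T}/40$.

Set $\lambda_s=\lambda_{s-1}\hat G$. On this event both $G$ and $\hat G$ exceed $1/2$, and (3.1) gives

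$$|d_s|\le\delta|d_{s-1}|+2|\hat G-G|\le C_0\Delta2^{-s}.$$

The stages fail with total probability at most $0.05$. They use $O(\sum_s2^{s+T})=O(4^T)$ counters, all maintained in one pass. Output $\lambda_T$. □

### 4.5 Generalized Entropies

**COROLLARY 4.1.** *Let $f_1,\dots,f_D$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $f_i(0)=0$ and $|uf_i''(u)|\le1$. For $x\ge0$ put $p=x/\sum_i x_i$. For $0<\eta\le1$, the quantity $\sum_i f_i(p_i)$ can be estimated within $\pm\eta$, with probability $0.9$, from $O(\eta^{-2})$ counters.*

**Proof:** Let $\mu_i^\pm$ be the positive and negative parts of $-uf_i''(u)\,du$ on $(0,1]$. As in (4.1),

$$f_i(y)=yf_i'(1)+\int\min(y/u,1)\,(\mu_i^+-\mu_i^-)(du).$$

Take $\lambda=\sum_i x_i$, which is a counter. Then $\nu^\pm[t,\infty)\le1/t$, and Lemma 4.3 applies. □

Shannon entropy [7] is the case $f_i(u)=-u\log u$. The corollary also covers $\sum_i p_i\,h(\log p_i)$ for every $C^2$ function $h$ with bounded first and second derivatives.

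## 5 Estimators for Symmetric Statistics

### 5.1 Reduction to Dyadic Blocks

Let $\Phi$ be symmetric and $\Delta$-additive. We first extend it to $\mathbb R_+^{4D}$: sort the vector, cut it into four pieces of length $D$, and add their values. Any other partition into four sets of size $D$ gives the same sum up to $e^{\pm4\Delta}$, as one sees by passing to the common refinement. The extension is therefore symmetric and $9\Delta$-additive. We rename $9\Delta$ as $\Delta$.

Put $L=\lfloor\log_2D\rfloor$ and $J_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$. For non-negative $a=(a_0,\dots,a_{L+1})$ define

$$\Psi(a)=\Phi\Big(\sum_\ell a_\ell2^{-\ell}\mathbf 1_{J_\ell}\Big).$$

Then $\Psi$ is $\Delta$-additive. When $a_{L+1}=0$, let $\sigma a=(0,a_0,\dots,a_L)$. The vector defining $\Psi(\sigma a)$ is the sum of two rearrangements of half the vector defining $\Psi(a)$. Hence

$$\Psi(\sigma a)=e^{\pm\Delta}\Psi(a).\tag{5.1}$$

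For the analysis, relabel the items so that $x$ is non-increasing. From now on let

$$m_\ell=\sum_{i\in J_\ell}x_i,\qquad a_\ell=2^\ell x_{2^\ell}.$$

Then $m\le a\le m+2\sigma m$, so $\Psi(a)\le C\Psi(m)$.

**LEMMA 5.1.** $\Phi(x)=e^{\pm C\Delta}\Psi(m)$.

**Proof:** Let $\bar x$ be $x$ averaged on each block, so that $\Phi(\bar x)=\Psi(m)$. On $J_\ell$ the entries of $x-\bar x$ sum to zero and lie in $[-h,h]$, where $h=x_{2^\ell}$. Order them by taking a non-positive term whenever the running sum is positive, and a non-negative term otherwise. The partial sums $s_j$ then stay in $[-h,h]$, starting and ending at $0$.

On the $j$th coordinate in this order put $v=h+s_j$ and $v'=h+s_{j-1}$. Doing this in every block gives non-negative vectors $v,v'$ that are rearrangements of each other, with $x+v'=\bar x+v$. Thus

$$\Phi(x)+\Phi(v)=e^{\pm2\Delta}\big(\Psi(m)+\Phi(v)\big).$$

Since $v\le2h$ on each block, $\Phi(v)\le2e^\Delta\Psi(a)\le C\Psi(m)$. The claim follows. □

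### 5.2 The Subsampling Estimator

For $1\le\ell\le L$, keep each item independently with probability $2^{-\ell}$, sum the kept entries, and multiply by $2^\ell$. Let $X_\ell$ be the median of three copies. All samples are independent. Set $X_0=\sum_i x_i$ and $X_{L+1}=0$.

Put $d_\ell=X_\ell-X_{\ell+1}$ for $\ell\le L$ and $d_{L+1}=0$. Writing $d^\pm$ for the positive and negative parts, define

$$\hat\Phi=\Psi(d^+)-\Psi(d^-).$$

The counter $X_\ell$ estimates $T_\ell=\sum_{j\ge\ell}m_j$. Let $\mathcal E$ be the error vector, $\mathcal E_\ell=|X_\ell-T_\ell|$.

**LEMMA 5.2.** $\mathrm E\,\Psi(\mathcal E)\le C\Psi(m)$.

**Proof:** See Appendix C. □

The errors may thus be as large as the signal. However, an error in $X_\ell$ only moves mass between adjacent blocks, and by (5.1) this changes $\Psi$ very little.

**THEOREM 5.1.** *There is a sketch of $3\lfloor\log_2D\rfloor+1$ counters with $0/1$ coefficients, depending on neither $\Phi$ nor $\Delta$, such that for each symmetric $\Delta$-additive $\Phi$ and each $x\ge0$,*

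$$\mathrm E|\hat\Phi-\Phi(x)|\le C\Delta\,\Phi(x).$$

**Proof:** Let $w_\ell=X_{\ell+1}-T_{\ell+1}$ for $\ell<L$, and $w_\ell=0$ otherwise. Then $\sigma|w|=\mathcal E$ and $d=m+\sigma w-w$. Equivalently,

$$d^++\sigma w^-+w^+=d^-+m+\sigma w^++w^- .$$

Put $H=\Psi(m)+\Psi(\mathcal E)$. Since $d^-\le|w|+\sigma|w|$, Lemma 3.1 and (5.1) show that $\Psi$ is at most $CH$ on the right side, and hence on all seven terms.

Apply $\Psi$ to both sides and split the sums, at a cost of $O(\Delta H)$. By (5.1), $\Psi(\sigma w^\pm)$ cancels $\Psi(w^\pm)$ up to $O(\Delta H)$. Therefore $|\hat\Phi-\Psi(m)|\le C\Delta H$. Now use Lemmas 5.1 and 5.2. □

### 5.3 One Counter

**THEOREM 5.2.** *Every symmetric $\Delta$-additive statistic can be estimated on $\mathbb R_+^D$ within a factor $(\log D)^{C\Delta}$, with probability $0.9$, from one counter.*

**Proof:** Let $\varphi_\ell=\Phi(2^{-\ell}\mathbf 1_{J_\ell})$ for $0\le\ell\le L$, and extend this sequence to $\mathbb Z$ by its end values. By (5.1), $\varphi_{\ell+1}=e^{\pm\Delta}\varphi_\ell$. Lemmas 5.1 and 3.1(a) give

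$$\Phi(x)=(\log D)^{\pm C\Delta}\sum_\ell\varphi_\ell m_\ell .\tag{5.2}$$

Let $g$ interpolate the points $(2^{-\ell}/\varphi_\ell,\,2^{-\ell})$ linearly. Its slopes are $(2/\varphi_\ell-1/\varphi_{\ell+1})^{-1}=e^{\pm2\Delta}\varphi_\ell$, and $[u,eu]$ contains at most two breakpoints. So $g$ is $10\Delta$-linear.

The Orlicz statistic on $\mathbb R_+^{4D}$ with all $g_i=g$ is symmetric and $50\Delta$-additive, and it has the same values $\varphi_\ell$. It therefore also satisfies (5.2). Estimate it by Theorem 4.1. □

## 6 Lower Bounds

We hide a code in a norm. Let $b,m$ be integers and $n=bm$, and index $\mathbb R^n$ by $[m]\times[b]$. For a word $w\in[b]^m$, let $s_w$ be the indicator of $\{(j,w_j):j\le m\}$. The input is

$$x=b\,s_w+\xi,\qquad\xi\text{ uniform on }[0,1]^n\text{ and independent of }w.$$

**LEMMA 6.1.** *Let $b$ exceed a large absolute constant and let $m\ge b^2$. There is a list $\mathcal C$ of $M=\lceil e^{m/(6b)}\rceil$ words with the following property. For every matrix $S$ with at most $m/(24b\log b)$ rows, the laws of $Sx$ for $w$ uniform in $\mathcal C$ and for $w$ uniform in $[b]^m$ are within total variation distance $0.1$.*

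**Proof:** See Appendix D. □

**THEOREM 6.1.** *For every $K\ge2$ and every $D$:*

*(a) There is a norm, $\Delta$-additive on $\mathbb R_+^D$, that requires at least $D/K^C$ counters to be estimated there within a factor $K^\Delta$ with probability $0.9$.*

*(b) There is a symmetric norm, $\Delta$-additive on $\mathbb R_+^D$, that requires at least $(\log D)/K^C$ counters for the same task.*

**Proof:** Put $\theta=\Delta/3$ and $b=\lceil b_0K^{12}\rceil$, with $b_0$ a large constant. For $m\ge b^2$, take $\mathcal C$ from Lemma 6.1 and define

$$Q=\operatorname{conv}\{\mathbf 1+b\,s_c:c\in\mathcal C\},\qquad N(x)=\max_{q\in Q}\sum_i|x_i|\,q_i^\theta .$$

By Lemma 2.1(a), $N$ is $\Delta$-additive.

If $w\in\mathcal C$, at least half the mass of $x$ lies on the support of $s_w$. Hence $N(x)/\|x\|_1\ge(1+b^\theta)/2\ge b^{\theta/2}$.

A uniform word agrees with some codeword in more than $2m/b$ positions with probability at most $Me^{-m/(3b)}\le0.01$, by the Chernoff bound. Otherwise $\langle x,s_c\rangle\le3m$ for all $c\in\mathcal C$, so $\langle x,q\rangle\le4\|x\|_1$ on $Q$. Jensen's inequality then gives $N(x)/\|x\|_1\le4^\theta$.

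Suppose $k$ counters estimate $N$ within a factor $(24K^3)^\theta$ with probability $0.9$. Since $\sqrt b>4(24K^3)^2$, adding the counter $\|x\|_1$ gives a test that separates the two laws with advantage at least $0.79$. Fixing the randomness of the sketch and applying Lemma 6.1, we obtain

$$k+1>\frac{m}{24b\log b}.\tag{6.1}$$

For (a), take $m=\lfloor D/b\rfloor$ and set $q_i=1$ on the unused coordinates.

For (b), let $\kappa=b+2$ and $m=\lfloor\log D/(b\log\kappa)\rfloor$, so that $\kappa^n\le D$. Number the coordinates of $\mathbb R^n$ by $\ell=1,\dots,n$. For $i\le D$ and $z\in\mathbb R^D$ define

$$\omega_i(q)=\sum_{\ell=1}^nq_\ell\,\kappa^{-\ell}\min(1,\kappa^\ell/i)^2,\qquad\Phi(z)=\max_{q\in Q}\sum_iz_{(i)}\,\omega_i(q)^\theta .$$

The weights $\omega(q)$ are linear in $q$ and satisfy the conditions of Lemma 2.1(b). So $\Phi$ is a $\Delta$-additive symmetric norm. Because $1\le q_j\le\kappa-1$, summing the terms above and below $\ell$ shows that, for $i\le\kappa^\ell$,

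$$q_\ell\le\kappa^\ell\omega_i(q)\le q_\ell+1+(\kappa^\ell/i)^2\le3q_\ell(\kappa^\ell/i)^2 .$$

The linear map $Ax=\sum_\ell x_\ell\,\kappa^{-(1-\theta)\ell}\mathbf 1_{\{1,\dots,\kappa^\ell\}}$ sends non-negative vectors to non-negative, non-increasing ones. Moreover,

$$\sum_i(Ax)_i\,\omega_i(q)^\theta=\sum_\ell x_\ell\,\kappa^{-\ell}\sum_{i\le\kappa^\ell}\big(\kappa^\ell\omega_i(q)\big)^\theta .$$

Since $\int_0^1t^{-2\theta}dt\le8^\theta$, it follows that $N(x)\le\Phi(Ax)\le24^\theta N(x)$. A sketch for $\Phi$ with factor $K^\Delta$ is thus a sketch for $N$ with factor $(24K^3)^\theta$.

In both parts (6.1) gives the claim when $m\ge b^2$. If $m<b^2$, the claimed bound is at most $1$ for $C$ large, and one counter is always necessary. □

Constant $K$ gives the bounds $\Omega(D)$ and $\Omega(\log D)$. Taking $K$ to be a small power of $D$ or of $\log D$ gives the last column of Table 1. In fact, the orders in that column cannot be improved even with $\sqrt D$ and $\sqrt{\log D}$ counters, respectively.

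## 7 Conclusion

The continuity that motivates Compressed Counting extends to all Orlicz statistics with nearly linear functions, at a cost of $O(1+\Delta^2/\epsilon^2)$ counters in any dimension. It does not extend to all nearly additive statistics. Even for norms, error of order $\Delta$ can require $\Omega(\log D)$ counters under symmetry and $\Omega(D)$ without it, and both orders are attained.

We have not determined the cost of symmetric norms at accuracy $\epsilon\ll\Delta$, or the bit complexity of our sketches.

## A Proof of Lemma 4.2

Write $\|\cdot\|_4$ for the $L^4$ norm of a random variable.

*A crude bound.* For one assignment, the buckets hold independent Poisson processes with intensity $\nu/B$, which satisfies (4.3). If $|M-I/B|>t$, then at least $B/2\ge8$ bucket sums deviate from $I/B$ by more than $t$. Lemma 4.1 and a union bound give

$$\Pr(|M-I/B|>t)\le\min(1,4Ct^{-1+\delta})^{B/2},$$

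so $\|M-I/B\|_4\le C$.

Let $P_b$ be the part of $P$ in bucket $b$. By Lemma 4.1, $\|P_b-I/B\|_4\le C$. Also,

$$\min(P_b,M)\le\min(S_b,M+1)\le M+1 .$$

Hence $\|W-I\|_4\le CB$. The quantity $(W_j-I)^4$ is at most twice the average of $(W-I)^4$ over the assignments. Therefore

$$\|W_j-P\|_4\le CB.\tag{A.1}$$

This proves the lemma for bounded $B$, so assume that $B$ is large.

*Good trials.* Put $\tau=B^{-1/3}$. Call a point *large* if it exceeds $\tau$, and *small* otherwise. Define

$$n=\#\{z>\tau\},\qquad V=\sum_{z\le\tau}z^2,\qquad N=\#\{z>1/2\}.$$

By (4.3), $N$ is Poisson with bounded mean. Both $n$ and $V/\tau^2$ are Poisson sums of terms in $[0,1]$, with mean at most $11B^{0.35}$. Any such sum $Y$ satisfies $\mathrm Ee^Y\le e^{2\mathrm EY}$. So, except with probability $CB^{-8}$,

$$n\le B^{0.4}\qquad\text{and}\qquad V\le B^{-1/4}.$$

Fix a trial with these properties.

*Good assignments.* Let $\bar s=B^{-1}\sum_{z\le\tau}z$, and let $\bar s+\xi_b$ be the sum of the small points in bucket $b$. Then $\mathrm E\xi_b^2\le V/B$, and the $\xi_b$ are independent of the buckets $b(z)$ of the large points. By Markov's inequality, with probability at least $3/4$ all of the following hold:

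1. The large points occupy distinct buckets.
2. $\sum_b\xi_b^2\le20V$.
3. $\sum_{z>1/2}|\xi_{b(z)}|\le20N\sqrt{V/B}$.

By the second condition, every $|\xi_b|\le1/4$, and at most $B/5$ buckets have $|\xi_b|>10\sqrt{V/B}$. Fewer than $B/5$ buckets contain a large point. Hence

$$|M-\bar s|\le10\sqrt{V/B}\le1/4 .$$

Since $\sum_bS_b=\sum z$, we have

$$W-P=\sum_z(z-1)_+-\sum_b(S_b-M-1)_+ .$$

A bucket with no point above $1/2$ has $S_b-M\le1$ and contributes nothing. A bucket containing $z>1/2$ has $S_b-M=z+\xi_b+\bar s-M$. Therefore

$$|W-P|\le30N\sqrt{V/B}\le30NB^{-5/8}.$$

By Hoeffding's inequality, $W_j$ obeys the same bound except with probability $e^{-50j/8}\le B^{-8}$. Using (A.1) and Cauchy–Schwarz on the exceptional events,

$$\mathrm E(W_j-P)^2\le900B^{-5/4}\,\mathrm EN^2+CB^2B^{-4}\le CB^{-5/4}.$$

## B Proof of the Lower Bound in Theorem 4.2

We may assume that $\epsilon/\Delta$ is below a small constant, since one counter is always needed. Take $g_i'(u)=(1+\Delta\min(u,3)/3)/D$, which is $\Delta$-linear. For $x\in[1,3]^D$ put $M_j=D^{-1}\sum_ix_i^j$. Then $\lambda=\Phi(x)$ lies in $[1,4]$ and satisfies

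$$M_2=6\lambda(\lambda-M_1)/\Delta .$$

So $k$ counters for $\Phi$, together with the counter $M_1$, estimate $M_2$ within $O(\epsilon/\Delta)$.

Let $x_i=2+t\xi_i$, where $1\le t\le2$ and the $\xi_i$ are independent with density $f(u)=2\cos^2\pi u$ on $[-\frac12,\frac12]$. With probability $0.99$,

$$M_2=4+t^2\,\mathrm E\xi_1^2+O(D^{-1/2}).$$

As $D^{-1/2}\le\epsilon/\Delta$, the sketch distinguishes $t=1$ from $t_1=1+C\epsilon/\Delta$. Hence, for some fixed matrix $S$ with $k+1$ rows, the laws of $S\xi$ and $t_1S\xi$ have total variation distance at least $1/2$.

Let $R$ be the orthogonal projection onto the row space of $S$, and put $\rho_i=-f'(\xi_i)/f(\xi_i)$. For smooth $\phi$ with $|\phi|\le1$, the gradient of $\psi(\xi)=\phi(tS\xi)$ lies in that row space. Integration by parts gives

$$t\frac{d}{dt}\mathrm E\,\phi(tS\xi)=\mathrm E\langle R\xi,\nabla\psi\rangle=\mathrm E\big[\psi\cdot(\langle R\xi,\rho\rangle-\operatorname{tr}R)\big].$$

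Here $\mathrm E\xi_i=\mathrm E\rho_i=0$, $\mathrm E\xi_i\rho_i=1$ and $\mathrm E\rho_i^2=4\pi^2$. By independence,

$$\mathrm E\big(\langle R\xi,\rho\rangle-\operatorname{tr}R\big)^2\le C\sum_{i,j}R_{ij}^2\le C(k+1).$$

Integrating over $t$ bounds the distance by $C\sqrt{k+1}\,\log t_1$. Thus $k=\Omega(\Delta^2/\epsilon^2)$.

## C Proof of Lemma 5.2

Put $\tilde a_\ell=\sum_j2^{-|j-\ell|/4}a_j$ for $0\le\ell\le L$, and $\tilde a_{L+1}=0$. Shifting a vector one place in either direction and discarding the entry that leaves $\{0,\dots,L\}$ increases $\Psi$ by a factor of at most $e^{2\Delta}$. This follows from (5.1) and Lemma 3.1(b). Ordering the shifts of $a$ by their length and using Lemma 3.1(c),

$$\Psi(\tilde a)\le\sum_{s\in\mathbb Z}2^{-|s|/4}e^{(4|s|+1)\Delta}\,\Psi(a)\le C\Psi(m).$$

Fix $1\le\ell\le L$, an integer $s\ge2$, and one of the three samples at level $\ell$. With probability at least $1-2^{-s}$, it avoids all blocks $J_j$ with $j<\ell-s$. The contribution of the remaining blocks has mean within $2^{s/4}\tilde a_\ell$ of $T_\ell$. Its standard deviation is at most

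$$\Big(\sum_{j\ge\ell-s}2^{\ell-j}a_j^2\Big)^{1/2}\le2^{3s/4}\,\tilde a_\ell .$$

By Chebyshev's inequality, this copy errs by more than $2^{1+5s/4}\tilde a_\ell$ with probability at most $2^{1-s}$. The median of three does so with probability at most $3\cdot4^{1-s}\le1/n_s$, where $n_s=4^{s-2}$.

Thus the set $F_s=\{\ell:\mathcal E_\ell>2^{1+5s/4}\tilde a_\ell\}$ contains each level independently with probability at most $1/n_s$. It can be coupled to lie inside the first part of a uniformly random assignment of the levels to $n_s$ parts. The parts are identically distributed, so Lemma 3.1(a,b) gives

$$\mathrm E\,\Psi(\tilde a\mathbf 1_{F_s})\le e^\Delta\,\frac{(2n_s)^{2\Delta}}{n_s}\,\Psi(\tilde a)\le C\,2^{-(2-4\Delta)s}\,\Psi(\tilde a).$$

Finally, $\mathcal E\le C\tilde a+C\sum_{s\ge2}2^{5s/4}\tilde a\mathbf 1_{F_s}$, where only finitely many terms are nonzero. By Lemma 3.1(b,c),

$$\mathrm E\,\Psi(\mathcal E)\le C\Psi(\tilde a)\Big(1+\sum_{s\ge2}e^{s\Delta}\,2^{-(3/4-4\Delta)s}\Big)\le C\Psi(m).$$

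## D Proof of Lemma 6.1

It suffices to consider $S$ with exactly $k=\lfloor m/(24b\log b)\rfloor$ orthonormal rows. Choose the $M$ words independently and uniformly, and let $\mathrm{TV}(S)$ be the distance in question. Note that $b\le n^{1/3}\le m/b$.

*One matrix.* Ball [3] proved that every central section of codimension $k$ of the unit cube has volume at most $2^{k/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. So, given $w$, the density of $Sx$ is at most $2^{k/2}$.

Let $f$ and $f_{\mathcal C}$ be the densities of $Sx$ for a uniform word and for a uniform codeword. Then $f_{\mathcal C}(y)$ is an average of $M$ independent terms with mean $f(y)$, so

$$\mathrm E|f_{\mathcal C}(y)-f(y)|\le2^{k/2}/\sqrt M .$$

For a uniform word, the covariance matrix of $x$ is at most $2b$ times the identity. So a ball of radius $\sqrt{100bk}$ carries at least $0.98$ of the mass of $f$. Its volume is at most $(200\pi eb)^{k/2}$. Therefore, for large $b$,

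$$\mathrm E\,\mathrm{TV}(S)=\mathrm E\int(f-f_{\mathcal C})_+\le0.02+(400\pi eb)^{k/2}/\sqrt M\le0.03 .$$

Changing one word changes $\mathrm{TV}(S)$ by at most $1/M$. The bounded differences inequality gives $\Pr(\mathrm{TV}(S)>0.05)\le e^{-M/1250}$.

*All matrices.* Put $\gamma=n^{-3}$. The matrices with $k$ orthonormal rows have a $\gamma$-net in operator norm with at most $(3/\gamma)^{n^2}$ elements. Since $M\ge e^{n^{1/3}/6}$, some list $\mathcal C$ has $\mathrm{TV}(S)\le0.05$ throughout the net.

Let $\|S'-S\|\le\gamma$ with $S$ in the net. Then $S'=SH$, where $H=\mathrm{Id}+S^{\mathsf T}(S'-S)$ satisfies $\|H-\mathrm{Id}\|\le\gamma$. Given $w$, the vector $x$ is uniform on a unit cube whose points have Euclidean norm at most $n$, so $H^{-1}$ moves these points by at most $2\gamma n$.

Hence $Hx$ has density at least $(1+\gamma)^{-n}$ on the concentric cube of side $1-4\gamma n$. The laws of $x$ and $Hx$ are therefore within distance

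$$1-(1-4\gamma n)^n(1+\gamma)^{-n}\le5/n .$$

This remains true after mixing over $w$ and applying $S$. Consequently $\mathrm{TV}(S')\le0.05+10/n\le0.1$.
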